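# EXACT COUNTING OF POPULATION EIGENVALUES WITHOUT SEPARATION IN LARGE DIMENSIONAL GAUSSIAN SAMPLES

Claude

*Autonomous unpublished manuscript*

Let $B_n$ be the sample covariance matrix of $N$ real or complex Gaussian vectors with unknown $n\times n$ covariance $T_n$, where $n/N\to c>0$. Suppose the eigenvalues of $T_n$ have a limiting distribution, are bounded away from $0$ and $\infty$, and avoid a known interval $J$. By the exact separation theorem, the number of them to the right of $J$ can be read from $B_n$ when $N$ exceeds by a fixed proportion the size $N_n^*=\min_{s\in J}\operatorname{tr}T_n^2(s-T_n)^{-2}$ at which the spectrum splits. We ask whether splitting is needed. Assuming the minimum stays interior to $J$, we show that this number can be found exactly, with probability tending to 1, whenever $N\ge N_n^*-o(n/\log^{4/3}n)$. If also $c\ne1$ and all eigenvalues of $T_n$ are uniformly subcritical, the order $n/\log^{4/3}n$ is sharp: with a deficit of that order, no procedure is consistent for all populations near $T_n$.

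*Key words and phrases.* Random matrix, exact separation, number of sources, cusp, Dyson Brownian motion.

**1. Introduction.** In this paper we find how many Gaussian samples are needed to count, without error, the eigenvalues of a large covariance matrix lying to one side of a gap in its spectrum. Let $B_n=(1/N)T_n^{1/2}X_nX_n^*T_n^{1/2}$, with $X_n$ an $n\times N$ matrix of i.i.d. standardized entries. Suppose no eigenvalue of the unknown matrix $T_n$ lies in $J=(t_-,t_+)$, and let $i_n$ be the number of eigenvalues to the right of $J$.

In array signal processing, $n$ is the number of sensors, $t_-$ the noise power and $i_n$ the number of sources. The simulations of Silverstein and Combettes (1992) suggested, and Bai and Silverstein (1998, 1999) proved, that once $N$ is large enough for the limiting spectrum of $B_n$ to split, precisely $i_n$ sample eigenvalues fall to the right of the split. Splitting is therefore sufficient for finding $i_n$. Our question is whether it is necessary.

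We first recall when splitting occurs. For $T$ with positive eigenvalues $t_1,\dots,t_n$, put
$$z_T(s)=s+\frac sN\sum_k\frac{t_k}{s-t_k},\qquad g_T(s)=\frac1N\sum_k\frac{t_k^2}{|s-t_k|^2}.$$
Let $F_T$ be the Marčenko–Pastur approximation to the spectral distribution of $(1/N)X_n^*TX_n$, and let $m_T(z)=\int(x-z)^{-1}dF_T(x)$.

LEMMA 1.1 [Silverstein (1995), Silverstein and Choi (1995)]. *For $z\in\mathbb C^+$, the number $s_T(z)=-1/m_T(z)$ is the only solution in $\mathbb C^+$ of $z_T(s)=z$. A real $x\neq0$ is outside the support of $F_T$ if and only if $x=z_T(s)$ for a real $s$ with $g_T(s)<1$.*

Thus $J$ produces a gap in the support of $F_{T_n}$ exactly when $N>N_n^*$, or equivalently $\varepsilon_n<0$, where
$$N_n^*=\min_{s\in J}\sum_k\frac{t_k^2}{(s-t_k)^2},\qquad \varepsilon_n=\frac{N_n^*}{N}-1 .$$
We make the following assumptions, with $J$ and $\rho\in(0,1)$ fixed.

(a) The entries of $X_n$ are standard real ($\beta=1$) or complex ($\beta=2$) Gaussian, and $T_n$ is real if $\beta=1$.

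(b) $n/N\to c>0$, and the spectral distribution of $T_n$ converges weakly to $H$.

(c) The eigenvalues of all the $T_n$ lie in one compact subset of $(\rho,1/\rho)\setminus J$.

(d) The function $g_\infty(s)=c\int t^2|s-t|^{-2}dH(t)$ attains its minimum over $J$ at a point $s_\infty\in(t_-+\rho,t_+-\rho)$.

By strict convexity, for large $n$ the minimum defining $N_n^*$ is attained at a point $s_n\to s_\infty$, and $\varepsilon_n\to g_\infty(s_\infty)-1$. In this setting the exact separation theorem, which needs only four moments in place of (a), gives the following.

THEOREM 1.1 [Bai and Silverstein (1999)]. *Assume* (a)–(d) *and $\lim\varepsilon_n<0$. There is an interval $[a,b]$ such that, with probability tending to 1, exactly $i_n$ eigenvalues of $B_n$ exceed $b$ and the rest are less than $a$.*

Later results on exact counts also rest on a gap. Knowles and Yin (2017) locate individual eigenvalues within regular, separated components. For correlated Wigner-type matrices, Erdős, Henheik and Riabov (2024) allow gaps only slightly wider than the eigenvalue spacing. When $\varepsilon_n=O(n^{-1/2})$ the gap degenerates into a cusp, whose local statistics in the complex case were found by Hachem, Hardy and Najim (2016).

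On the statistical side, the estimators of Mestre (2008) assume splitting. Without it, Bai, Chen and Yao (2010) estimate the weights of a finitely supported $H$ to order $1/n$, which leaves an error of order one in the multiplicities. Deitmar (2025) estimates $\operatorname{tr}f(T_n)$ nonparametrically with error $n^{o(1)}$ for $f$ analytic on a large enough domain. This excludes the step function defining $i_n$ once the gap has closed. Onatski, Moreira and Hallin (2013) prove that a weak spike added to the identity cannot be detected with certainty. For general populations, Dobriban (2017) finds the best power attainable by linear spectral statistics.

Our lower bounds concern all statistics. They use one more assumption.

(e) $c\neq1$, and the compact set in (c) can be chosen inside $\{g_\infty>1\}$, the value $+\infty$ being allowed.

The second condition says that no eigenvalue of $T_n$ is a critical or supercritical spike. It holds if the eigenvalues lie in the support of $H$, and $H$ consists of finitely many atoms and of densities bounded below on finitely many intervals. Write $\mathsf P_T$ for the law of the sample eigenvalues when the population is $T$, and KL for Kullback–Leibler divergence. Here is the main result.

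THEOREM 1.2. *Assume* (a)–(d).

(i) *There is an estimator $\hat\imath_n$, computed from $n,N,J,\rho$ and the eigenvalues of $B_n$, such that $\mathsf P(\hat\imath_n=i_n)\to1$ whenever*
$$\limsup_{n\to\infty}\ \varepsilon_n\log^{4/3}n\le0 .$$

(ii) *Assume also* (e) *and $\varepsilon_n\ge\log^{-2}n$, and let $0<\gamma<1/2$. For large $n$, by changing at most $n^\gamma$ eigenvalues of $T_n$ one can obtain matrices $T_n'$ and $T_n''$ which satisfy* (b)–(e) *with the same $H,J,\rho$, whose counts $i_n$ differ by one, and for which*
$$\mathrm{KL}(\mathsf P_{T_n'}\,\|\,\mathsf P_{T_n''})\le C\,(\varepsilon_n\log^{4/3}n)^{-3},$$
*with $C$ independent of $n$.*

(iii) *Assume also* (e) *and $\lim\varepsilon_n>0$. If $T_n'$ and $T_n''$ are obtained by replacing one and the same eigenvalue of $T_n$ by $t_-$ and by $t_+$, respectively, then $\mathrm{KL}(\mathsf P_{T_n'}\,\|\,\mathsf P_{T_n''})$ is bounded.*

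For any estimator, the error probabilities under $T_n'$ and $T_n''$ add up to at least $\max(\frac12e^{-\mathrm{KL}},\,1-\sqrt{\mathrm{KL}/2})$ [Tsybakov (2009), Theorem 2.2]. The values of $\varepsilon_n$ for $T_n$, $T_n'$ and $T_n''$ agree to within $O(n^{\gamma-1})$. Hence the condition in (i) is sharp. If $\liminf\varepsilon_n\log^{4/3}n>0$, no estimator is consistent for both $T_n'$ and $T_n''$. If $\varepsilon_n\log^{4/3}n\to\infty$, none does asymptotically better than a guess between them.

Access to the full data does not help when the eigenvectors of $T_n$ are unknown. If these are Haar distributed, the data can be simulated from the sample eigenvalues without knowledge of the population.

So one can do with $o(n/\log^{4/3}n)$ fewer samples than splitting requires, and no fewer. This range is far wider than the cusp window of order $\sqrt n$. Part (iii) shows that splitting is necessary to first order even if all the other eigenvalues are known. In particular this is so in the array model, where every eigenvalue to the left of $J$ equals $t_-$. The populations in (ii) do not belong to that submodel, and we do not determine the width of the window there. Nor do we treat non-Gaussian entries.

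The exponent has a heuristic explanation. The sample determines $\log\det(s-T_n)$, up to an error of order one, on the set $\{g_{T_n}<1\}$. On $J$, the imaginary part of this function is $\pi i_n$. Near $s_n$ the unobserved set consists of two sectors of opening $2\pi/3$, joined by a neck of width $\sqrt{\varepsilon_n}$. An analytic function bounded on the sides of such a sector can grow like $\exp(M|s-s_n|^{3/2})$ inside it, and a log-determinant of size $O(n)$ permits $M\asymp\log n$. This growth is felt in the neck when $\varepsilon_n^{3/4}\log n$ is of order one.

Section 2 contains resolvent estimates. In Section 3 we prove (i) by continuing the log-determinant into the neck at many scales and averaging the results. Reducing variance by averaging over scales is an idea from the rigidity of point processes [Ghosh and Peres (2017)]. The damped Cauchy integrals used there and in Section 5 are of Carleman type [Aizenberg (1993)]. Section 4 bounds KL along a path of populations. It uses the coupling of Dyson Brownian motions of Bourgade, Erdős, Yau and Yin (2016), its continuous form in Landon, Sosoe and Yau (2019), and the observable of Bourgade (2022). Section 5 shows how a few other eigenvalues can conceal one that crosses $J$, and Section 6 proves (ii) and (iii).

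Throughout, $n$ is large, and $C,\kappa$ are positive constants which may change from line to line. We put $\eta=n^{-\delta}$, where $\delta$ is a sufficiently small positive constant. In $n^{C\delta}$, the constant $C$ does not depend on $\delta$.

**2. Fluctuations of the log-determinant.** By Gaussian invariance we may take all populations diagonal. In this section the entries of $T$ are any numbers in $[\rho/2,1/\rho]$. The estimates are uniform in $T$, and we omit the subscript. Define
$$h(s_1,s_2)=\frac1N\sum_k\frac{t_k^2}{(s_1-t_k)(s_2-t_k)} .$$
Then $g(s)=h(s,\bar s)$ and
$$z(s_1)-z(s_2)=(s_1-s_2)(1-h(s_1,s_2)),\qquad |h(s_1,s_2)|\le\tfrac12(g(s_1)+g(s_2)).\tag{2.1}$$
In particular $\operatorname{Im}z(s)=(1-g(s))\operatorname{Im}s$, so $s(\cdot)$ maps $\mathbb C^+$ onto $\{s\in\mathbb C^+:g(s)<1\}$. On this set $|z(s)-s|\le C$, by Cauchy–Schwarz. We extend $s(\cdot)$ to the lower half plane by conjugation.

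Let $Y=N^{-1/2}T^{1/2}X$ and $B=YY^*$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $Y^*Y$, and let $\hat m(z)=N^{-1}\sum_j(\lambda_j-z)^{-1}$. With $s=s(z)$, put
$$G=(B-z)^{-1},\qquad R=-zG,\qquad R^0=(I+mT)^{-1}=s(s-T)^{-1}.$$
Since $-Nz\hat m=\operatorname{tr}R+N-n$, and likewise for $m$ and $R^0$, we have $Nz(\hat m-m)=-\operatorname{tr}(R-R^0)$.

Let $A$ be a nonrandom diagonal matrix, and let $\varphi$ be a function of $B$ with $d\varphi=\operatorname{tr}(\varphi'dB)$. Gaussian integration by parts in $\operatorname{tr}BGA=\sum_{k,j}Y_{kj}(Y^*GA)_{jk}$ gives
$$\mathsf E\,\varphi\big[\operatorname{tr}A-\operatorname{tr}RA(I+\hat mT)\big]=-\frac{2-\beta}{\beta N}\mathsf E\,\varphi\operatorname{tr}(TABG^2)+\frac2{\beta N}\mathsf E\operatorname{tr}(TA\varphi'BG).\tag{2.2}$$

LEMMA 2.1. *If $|\operatorname{Im}z|\ge\eta(1+|z|)$, then for each $p\geq1$*
$$\|\operatorname{tr}A(R-R^0)\|_{L^p}\le C_p\,n^{C\delta-1/2}\|A\|_{\rm HS}.$$

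PROOF. Take $z\in\mathbb C^+$. For $x\ge0$ we have $|x-z|\ge\kappa\eta(1+|z|+x)$, so $\|zG\|$, $\|GY\|$ and $\|BG\|$ are at most $C/\eta$. Hence $\operatorname{tr}AR$ is a Lipschitz function of $X$ with constant $n^{C\delta-1/2}\|A\|_{\rm HS}$. Gaussian concentration gives the stated bound for $\operatorname{tr}A(R-\mathsf ER)$. In particular $\|\hat m-m_1\|_{L^2}\le n^{C\delta-1}$, where $m_1=\mathsf E\hat m$.

Since $\operatorname{Im}m_1\ge\kappa\operatorname{Im}z/(1+|z|)^2$ and $|m_1|\le1/\operatorname{Im}z$, we have $\|(I+m_1T)^{-1}\|\le|m_1|/\operatorname{Im}m_1\le n^{C\delta}$. Use (2.2) with $\varphi=1$ and with $A(I+m_1T)^{-1}$ in place of $A$. This yields
$$|\mathsf E\operatorname{tr}AR-\operatorname{tr}A(I+m_1T)^{-1}|\le n^{C\delta-1/2}\|A\|_{\rm HS}.$$
For $A=I$ it follows that $z_1=z(-1/m_1)$ satisfies $|z_1-z|\le n^{C\delta-1}(1+|z|)\le\frac12\operatorname{Im}z$. By Lemma 1.1, $m_1=m(z_1)$. So $|m_1-m(z)|\le n^{C\delta-1}$, and we may replace $m_1$ by $m$ in the last display. □

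Fix a large constant $C_0$, and let $\mathcal G$ be the event
$$\|B\|\le C_0/2,\qquad|\hat m(z)-m(z)|\le n^{-7/8}\ \text{ for all }|z|\le C_0,\ \operatorname{Im}z\ge\eta.\tag{2.3}$$
Then $\mathsf P(\mathcal G)=1-O(n^{-10})$. This follows from Lemma 2.1 (with $2\delta$ for $\delta$), the mean value property and Markov's inequality, together with the Gaussian bounds on extreme singular values in Davidson and Szarek (2001).

For nonreal $s$ with $g(s)<1$ define, using principal branches,
$$\mathcal L(s)=\sum_{j=1}^N\log(z(s)-\lambda_j)-N\int\log(z(s)-x)\,dF_T(x).$$
The formulas in the next lemma are those of Bai and Silverstein (2004). We need them close to the real axis, with a rate, and with no regularity assumed of $F_T$. For Wigner-type matrices near a cusp, see Riabov (2023).

LEMMA 2.2. *Suppose $|s_j|\le C_0$, $g(s_j)<1$ and $|\operatorname{Im}z(s_j)|\ge\eta$ for $j=1,2$. Then*
$$\mathsf E\mathcal L(s_1)=\Big(\frac1\beta-\frac12\Big)\log(1-h(s_1,s_1))+O(n^{-1/2}),$$
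$$\mathsf E\,\mathcal L(s_1)\big(\mathcal L(s_2)-\mathsf E\mathcal L(s_2)\big)=-\frac2\beta\log(1-h(s_1,s_2))+O(n^{-1/2}).$$

PROOF. We may assume $s_1\in\mathbb C^+$. Let $s=s_1+iy$ with $0\le y\le n^2$, and let $z=z(s)$, $z_2=z(s_2)$. Since $g$ decreases along this segment, Lemma 2.1 applies on all of it, with $2\delta$ for $\delta$.

With $\Xi=\operatorname{tr}(R-R^0)$ we have $\mathcal L'(s)=z'(s)\Xi/z$. Also $sz'(s)=z-N^{-1}\operatorname{tr}T(R^0)^2$. Therefore, for $A=R^0$, the bracket in (2.2) equals
$$-\Xi+\frac{\Xi}{Nz}\operatorname{tr}RR^0T=-s\mathcal L'(s)+\frac\Xi{Nz}\operatorname{tr}(R-R^0)R^0T .$$
The last term has $L^2$ norm at most $n^{C\delta-1}$.

Next, $BG(z)G(z_2)=-(R(z)-R(z_2))/(z-z_2)$. By (2.1), the same divided difference of $R^0$ is $T(s-T)^{-1}(s_2-T)^{-1}/(1-h(s,s_2))$. Lemma 2.1, with Cauchy's formula when $z$ is near $z_2$, gives
$$\Big\|\frac1N\operatorname{tr}TR^0BG(z)G(z_2)-s\,\partial_1\log(1-h)(s,s_2)\Big\|_{L^2}\le n^{C\delta-1},$$
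where $\partial_1$ acts on the first argument. This also holds with $s$ in place of $s_2$.

Now apply (2.2) twice. First take $\varphi=1$. Then take $\varphi=\mathcal L(s_2)-\mathsf E\mathcal L(s_2)$, for which $\varphi'=G(z_2)$ and, by the Poincaré inequality, $\|\varphi\|_{L^2}\le n^{C\delta}$. In each case the two sides of the asserted formula, with $s$ in place of $s_1$, have $s$-derivatives which differ by at most $n^{C\delta-1}/|s|$. At $y=n^2$ both sides are $O(n^{C\delta-1})$. Integration over $y$ completes the proof. □

We use $\mathcal L$ to describe the error in estimating
$$\Lambda_T(s)=\sum_k\log(s-t_k),\qquad s\in\mathbb C^+.$$
The estimate is obtained by inverting the empirical transform, in the spirit of Mestre (2008) and Deitmar (2025). Let $\hat z(s)$ be a solution of $\hat m(z)=-1/s$ with largest imaginary part, and put $\hat\Lambda(s)=\Psi_s(\hat z(s))$, where
$$\Psi_s(z)=\sum_{j=1}^N\log(z-\lambda_j)-\frac{Nz}s+N+(n-N)\log s .$$

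LEMMA 2.3. *On $\mathcal G$, we have $\hat\Lambda(s)=\Lambda_T(s)+\mathcal L(s)+O(n^{-1/2})$ uniformly over $s\in\mathbb C^+$ with $|s|\le C_0/4$ and $\operatorname{Im}z(s)\ge2\eta$.*

PROOF. By (2.1), $|z-z(s)|\le2|s(z)-s|\le C|m(z)+1/s|$ for $z\in\mathbb C^+$, $|z|\le C_0$. By (2.3) and Rouché's theorem, $\hat m(z)=-1/s$ has a solution within $Cn^{-7/8}$ of $z(s)$. Every solution lies within $|s|$ of some $\lambda_j$, so the same inequality places every solution with $\operatorname{Im}z\ge\eta$ within $Cn^{-7/8}$ of $z(s)$. Thus $|\hat z(s)-z(s)|\le Cn^{-7/8}$.

Since $\Psi_s'(\hat z(s))=0$ and $|\Psi_s''|\le N\eta^{-2}$ nearby, $\hat\Lambda(s)=\Psi_s(z(s))+O(n^{-1/2})$. Finally, $\Psi_s(z(s))-\mathcal L(s)=\Lambda_T(s)$. Indeed, both sides have derivative $N(z(s)-s)/s^2+n/s$, and their difference vanishes at infinity. □

**3. Proof of Theorem 1.2(i).** Here $T=T_n$. Put $a_n=N^{-1}\sum_kt_k^2(s_n-t_k)^{-4}$, which is bounded away from $0$ and $\infty$. Expand $h$ about $(s_n,s_n)$. The linear terms vanish because $s_n$ is a minimum. For $|u_1|,|u_2|,|u|\le\rho/2$ and $u=\xi+iy$ we get
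$$h(s_n+u_1,s_n+u_2)=1+\varepsilon_n+a_n\big[u_1^2+u_1u_2+u_2^2+O(|u_1|^3+|u_2|^3)\big],\tag{3.1}$$
$$g(s_n+u)=1+\varepsilon_n+a_n\big[3\xi^2-y^2+O(|u|^3)\big].\tag{3.2}$$
The implied constants depend only on $\rho$.

We begin by estimating $s_n$ and $\varepsilon_n$. Let $\mathcal C$ be the closed unit disk centered at $i(2+2\sqrt{n/N}/\rho)$, on which $g\le1/4$. Among diagonal matrices $S$ with entries in $[\rho,1/\rho]\setminus J$, let $\hat T$ minimize $\sup_{\mathcal C}|\Lambda_S-\hat\Lambda|$. Take the minimizer and the minimum of $g_{\hat T}-1$ on $[t_-+\rho,t_+-\rho]$. Round each to the nearest multiple of $\log^{-4}n$, and call the results $\hat s$ and $\hat\varepsilon$.

LEMMA 3.1. *With probability tending to 1, $|\hat s-s_n|\le\log^{-4}n$ and $|\hat\varepsilon-\varepsilon_n|\le\log^{-4}n$.*

PROOF. By Lemmas 2.2 and 2.3 and the mean value property, $\sup_{\mathcal C}|\hat\Lambda-\Lambda_T|$ is bounded in probability. So $|\Lambda_{\hat T}-\Lambda_T|\le\sqrt n$ on $\mathcal C$ with probability tending to 1. The function $(\Lambda'_{\hat T}-\Lambda'_T)/n$ is analytic off $[\rho,1/\rho]\setminus J$ and locally bounded there, uniformly in $n$. By the two-constants theorem it is $O(n^{-\kappa})$ in a complex neighborhood of $[t_-+\rho,t_+-\rho]$.

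Now $z_S(s)=s+s(s\Lambda_S'(s)-n)/N$, and $g_S=1-z_S'$ on $J$. Hence $g_{\hat T}-g_T=O(n^{-\kappa})$ on that interval. Since $g_T''\ge\kappa$ there, the lemma follows. □

Put
$$\vartheta=\max(\hat\varepsilon\log^{4/3}n,\ 1/\log n),\qquad L=\max(1,\lfloor\tfrac14\log_2(1/\vartheta)\rfloor),\qquad r_l=2^{-l}\log^{-2/3}n .$$
Let $\alpha>0$ be a small constant depending only on $\rho$, and let $M=15\alpha^{-2}\log n$. For $r>0$ let $\Gamma_r$ be the curve
$$u=\xi+i\big(\sqrt{3\xi^2+r^2}+|\xi|^{7/4}\big),\qquad-\alpha\le\xi\le\alpha,$$
and let $U_r$ be the closed region between $\Gamma_r$ and the real axis. Define
$$\phi_r(u)=(u^2+4r^2)^{3/4}-u^2,\qquad p_r(u)=\frac{r^5e^{-M\phi_r(u)}}{Z_r\,(u^2+4r^2)^3},$$
with $Z_r$ chosen so that $\int_{-\alpha}^\alpha p_r=1$. The estimator $\hat\imath_n$ is the integer nearest to
$$\frac1{\pi L}\sum_{l=1}^L\operatorname{Im}\int_{\Gamma_{r_l}}\hat\Lambda(\hat s+u)\,p_{r_l}(u)\,du.\tag{3.3}$$

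On the event in Lemma 3.1, the pair $(\hat s,\hat\varepsilon)$ takes one of at most nine nonrandom values. By a union bound it is enough to analyze (3.3) with each of these inserted. So we treat $\hat s$ and $\hat\varepsilon$ as nonrandom from now on.

Then (3.1) and (3.2) hold with $\hat s$ in place of $s_n$, up to an additional error $O(\log^{-4}n)$. The hypothesis of (i) gives $\vartheta\to0$, so $L\to\infty$ and $r_L^2\ge\vartheta^{1/2}\log^{-4/3}n$. Therefore, uniformly for $r\in\{r_1,\dots,r_L\}$,
$$\log^{-1}n\le r\le\log^{-2/3}n,\qquad\max(\varepsilon_n,0)=o(r^2).\tag{3.4}$$

LEMMA 3.2. *For these $r$ we have $1-g(\hat s+u)\ge\kappa r^2$ on $\Gamma_r$. Moreover, $p_r$ is analytic on $U_r$ and satisfies there*
$$|p_r(u)|\le\frac{Cr^5}{(r+|u|)^6}\,n^{-3|u|^2/\alpha^2}.\tag{3.5}$$

PROOF. On $\Gamma_r$ we have $y^2-3\xi^2\ge r^2+|\xi|^{11/4}$ and $|u|^3\le C(r^3+|\xi|^3)$. For small $\alpha$, the first claim follows from (3.2) and (3.4).

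On $U_r$ we have $y\le r+2|\xi|$. So $u^2+4r^2$ avoids $(-\infty,0]$ and has modulus at least $\kappa(r+|u|)^2$. We claim that
$$\operatorname{Re}\phi_r(u)\ge|u|^2/5-Cr^{3/2}\quad\text{on }U_r.\tag{3.6}$$
This is clear for $|u|\le10r$. Otherwise we may take $\xi>0$, by symmetry, and then
$$0\le\arg(u^2+4r^2)\le2\arg u\le2\pi/3+C(r^2|u|^{-2}+|u|^{3/4}).$$
If $\arg u\le0.3\pi$, then $\operatorname{Re}(u^2+4r^2)^{3/4}\ge\kappa|u|^{3/2}\ge2|u|^2$. If $\arg u>0.3\pi$, then $-\operatorname{Re}u^2\ge0.3|u|^2$ and $\operatorname{Re}(u^2+4r^2)^{3/4}\ge-Cr^{3/2}-C|u|^{9/4}$. This proves (3.6) for small $\alpha$.

Finally $Mr^{3/2}\le C$, and integration over $[-r,r]$ shows that $Z_r\ge\kappa$. This gives (3.5). □

On $J$ we have $\operatorname{Im}\Lambda_T(s+i0)=\pi i_n$, and $|\Lambda_T|\le Cn$ near $s_n$. By (3.5), $|p_r|\le Cn^{-3}$ on the vertical sides of $U_r$. Cauchy's theorem gives
$$i_n=\frac1\pi\operatorname{Im}\int_{\Gamma_r}\Lambda_T(\hat s+u)p_r(u)\,du+O(n^{-2}).$$
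On $\Gamma_r$ we have $\operatorname{Im}z(\hat s+u)\ge\kappa r^3\ge2\eta$, so Lemmas 2.2 and 2.3 apply. Thus, on $\mathcal G$, the quantity (3.3) equals $i_n+L^{-1}\sum_le_{r_l}+o(1)$, where
$$e_r=\frac1\pi\operatorname{Im}\int_{\Gamma_r}\mathcal L(\hat s+u)p_r(u)\,du=\int\mathcal L(\hat s+u)\,d\nu_r(u).$$
Here $2\pi i\,\nu_r$ is the measure $p_r(u)du$ on $\Gamma_r$, minus its complex conjugate placed on the reflected curve. By (3.5),
$$\int|u|^j\,d|\nu_r|\le Cr^j,\qquad0\le j\le3.\tag{3.7}$$
Observe that $\int_{\Gamma_r}fp_r\,du$ is real whenever $f(-\bar u)=\overline{f(u)}$. In particular $\nu_r$ has total mass zero.

Consider first the mean. For $s=\hat s+u$ with $u\in\Gamma_r$, both $1-h(s,s)$ and $-\varepsilon_n-3a_nu^2$ have real part at least $\kappa r^2$. By (3.1), their logarithms differ by $O((|u|^3+\log^{-4}n)/r^2)$. The logarithm of the second has the symmetry just mentioned, so it contributes nothing to $\mathsf Ee_r$. By Lemma 2.2 and (3.7),
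$$\mathsf Ee_r=O(r+\log^{-2}n).$$

Next let $r\le r'$, and let $s_j=\hat s+u_j$, with $u_1$ and $u_2$ in the supports of $\nu_r$ and $\nu_{r'}$. By (2.1) and Lemma 3.2, both $1-h(s_1,s_2)$ and $1-h(\hat s+ir,s_2)$ have real part at least $\kappa r'^2$. The gradient of $h$ vanishes at $(s_n,s_n)$, and $|u_1|\ge r$. Hence
$$\big|\log(1-h(s_1,s_2))-\log(1-h(\hat s+ir,s_2))\big|\le C|u_1|(|u_1|+|u_2|)/r'^2 .$$
The second logarithm does not depend on $u_1$, so its integral against $\nu_r$ is zero. Lemma 2.2 and (3.7) now give
$$|\operatorname{Cov}(e_r,e_{r'})|\le Cr/r'+O(n^{-1/2}).$$
Summing over the dyadic scales, $\mathsf E(L^{-1}\sum_le_{r_l})^2\le C/L+o(1)\to0$. So (3.3) is within $1/4$ of $i_n$ with probability tending to 1. □

**4. Motion of the sample eigenvalues.** In this section $c\ne1$. We first show that no sample eigenvalue is isolated at scale $\eta$.

LEMMA 4.1. *Let $T$ be as in Section 2, and suppose $\{g_T<1\}$ is at distance at least $\log^{-2}n$ from its eigenvalues. With probability $1-O(n^{-10})$, every nonzero $\lambda_j$ satisfies $\kappa\le\lambda_j\le C$ and $\operatorname{Im}s_T(\lambda_j+i\eta)\ge\eta^{2/3}$.*

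PROOF. The first claim follows from Davidson and Szarek (2001), since $c\neq1$.

We next use Theorem 2.1 of Bandeira, Boedihardjo and van Handel (2023). Let $W$ be a centered $d\times d$ Hermitian matrix with jointly Gaussian entries. Let $\sigma^2=\|\mathsf EW^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries. The theorem implies that, with probability at least $1-e^{-x^2}$, the spectrum of $W$ lies within $C(\sqrt{v\sigma}\log^{3/4}d+vx)$ of the spectrum of its free model, in which the independent Gaussian variables are replaced by free semicircular ones.

Apply this to the Hermitian dilation of $Y$, for which $\sigma\le C$ and $v\le Cn^{-1/2}$, with $x=\log n$. The Dyson equation of the free model at $\zeta$ reduces to $z_T(s)=\zeta^2$. So its nonzero spectrum consists of the square roots, with both signs, of the nonzero points of the support of $F_T$. Thus, with the required probability, each nonzero $\lambda_j$ is within $n^{-1/5}\le\eta$ of that support.

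Let $s=s_T(\lambda_j+i\eta)$ and $\chi=1-g(s)$. On the disk of radius $\chi/(16\log^2n)$ about $s$ we have $|\nabla\log g|\le4\log^2n$, and hence $g\le1-\chi/2$. By (2.1), the image of this disk under $z_T$ contains the disk of radius $\chi^2/(32\log^2n)$ about $\lambda_j+i\eta$. By (2.1) and Lemma 1.1, the image contains no nonzero point of the support. Hence $\chi^2\le64\eta\log^2n$, and $\operatorname{Im}s=\eta/\chi\ge\eta^{2/3}$. □

Now let $T_\theta$, $t_-\le\theta\le t_+$, be a continuous, piecewise $C^1$ path of diagonal matrices. Suppose its entries $t_k(\theta)$ lie in $[\rho,1/\rho]$ and satisfy $\sum_k\dot t_k^2\le2$. Let $\log^{-3}n\le\Delta\le\rho/8$, and put
$$q_\theta(s)=\sum_k\frac{\dot t_k(\theta)}{t_k(\theta)-s},\qquad O_\theta=\{s:g_{T_\theta}(s)<1+8\Delta/\rho\}.$$
For $\Delta\le\varsigma\le2\Delta$, take a sample from the population $S=T_\theta-\varsigma$. Attach to each of its nonzero eigenvalues $\lambda_j$ the point
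$$\omega_j=\varsigma+s_S(\lambda_j+i\eta).$$
Since $g_S(s-\varsigma)\ge(1-4\Delta/\rho)g_{T_\theta}(s)$, the set $\varsigma+\{g_S<1\}$ is contained in $O_\theta$. In particular $\omega_j\in O_\theta$. Also $\operatorname{Im}\omega_j\ge\eta$.

LEMMA 4.2. *Suppose each $O_\theta$ is at distance at least $\log^{-2}n$ from the eigenvalues of $T_\theta$. Let $V\geq0$ be a nonrandom continuous function such that, for all $\theta$ and $\varsigma$, on the event $\mathcal G$ for the population $T_\theta-\varsigma$,*
$$\frac1N\sum_j\Big(\frac{\operatorname{Im}q_\theta(\omega_j)}{\operatorname{Im}\omega_j}\Big)^2\le V(\theta)^2.$$
*Then*
$$\mathrm{KL}(\mathsf P_{T_{t_-}}\|\,\mathsf P_{T_{t_+}})\le\frac C\Delta\Big(\int_{t_-}^{t_+}V(\theta)\,d\theta+n^{-1/4}\Big)^2 .$$

PROOF. Let $W_\tau$ be an $n\times N$ matrix Brownian motion, independent of $X$, with $W_1$ distributed as $X$. Put
$$Y^\theta_\tau=N^{-1/2}\big[(T_\theta-2\Delta)^{1/2}X+W_\tau\big].$$
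This is a sample from the population $T_\theta-2\Delta+\tau$. Its nonzero singular values remain distinct and positive, and they solve
$$d\sigma=\frac{d\mathbf b}{\sqrt{\beta N}}+\frac{\nabla\mathcal U(\sigma)}{2N}d\tau,\qquad\mathcal U(\sigma)=\sum_{j<l}\log(\sigma_j^2-\sigma_l^2)+\Big(|N-n|+1-\frac1\beta\Big)\sum_j\log\sigma_j,$$
where $\mathbf b$ is a standard vector Brownian motion [Bru (1989), König and O'Connell (2001)].

Let $\sigma^\theta(\tau)$ be the solutions started from the singular values of $Y_0^\theta$ and driven by the *same* $\mathbf b$, independent of $X$. Since $\mathcal U$ is concave,
$$|\sigma^{\theta'}(\tau)-\sigma^\theta(\tau)|\le|\sigma^{\theta'}(0)-\sigma^\theta(0)|\le\|Y_0^{\theta'}-Y_0^\theta\|_{\rm HS}\le C|\theta'-\theta|\,\|X\|/\sqrt N.\tag{4.1}$$
Fix a $\theta$ at which the path is differentiable. Almost surely, $\sigma^\theta$ stays for $\tau\le\Delta$ in a compact set on which the drift is smooth. So $v=\partial_\theta\sigma^\theta$ exists, almost surely and by (4.1) in $L^2$, and it solves the linearized equation. Therefore
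$$\frac d{d\tau}|v|^2=\frac1Nv^{\mathsf T}\nabla^2\mathcal U\,v\le-\mathcal Q,\qquad\mathcal Q=\frac1N\sum_{j<l}\frac{(v_j-v_l)^2}{(\sigma_j-\sigma_l)^2}.\tag{4.2}$$

We next compute local averages of $v$. Fix $\tau\le\Delta$, and let $\varsigma=2\Delta-\tau$ and $S=T_\theta-\varsigma$. For $|z|\le C_0$ with $\operatorname{Im}z\ge\eta/2$, put
$$\Phi(Y)=\operatorname{tr}\log(YY^*-z),\qquad\Phi_\tau(Y)=\mathsf E\,\Phi(Y+N^{-1/2}W_\tau).$$
These depend only on singular values, and we also regard them as functions of $\sigma$. Differentiating $\Phi$ and averaging, we find
$$|d\Phi_\tau[Z]|\le C\eta^{-1}\|Z\|_{\rm tr},\qquad|d^2\Phi_\tau[Z,Z']|\le C\eta^{-2}\|Z\|_{\rm HS}\|Z'\|_{\rm HS}.\tag{4.3}$$
Let
$$f(z)=\partial_\theta\Phi(\sigma^\theta(\tau))=\sum_j\frac{2\sigma_jv_j}{\sigma_j^2-z}.$$
The process $\Phi_{\tau-\tau'}(\sigma^\theta(\tau'))$ is a martingale in $\tau'$, so Itô's formula gives
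$$\Phi(\sigma^\theta(\tau))-\Phi_\tau(Y_0^\theta)=(\beta N)^{-1/2}\int_0^\tau\nabla\Phi_{\tau-\tau'}(\sigma^\theta(\tau'))\cdot d\mathbf b(\tau').$$
Take difference quotients in $\theta$. By (4.1), (4.3) and Fatou's lemma,
$$\mathsf E|f(z)-\partial_\theta\Phi_\tau(Y_0^\theta)|^2\le C\eta^{-4}/N.$$

Now $\partial_\theta\Phi_\tau(Y_0^\theta)=d\Phi_\tau(Y_0^\theta)[DY_0^\theta]$, where $D=\frac12\dot T_\theta(T_\theta-2\Delta)^{-1}$ and $\|D\|_{\rm HS}\le C$. By (4.3), its gradient with respect to $Y_0^\theta$ has norm at most $C\eta^{-2}(1+\|Y_0^\theta\|)$. By the Poincaré inequality, its variance is at most $C\eta^{-4}/N$. Its mean is $\partial_\theta\mathsf E\Phi(N^{-1/2}S^{1/2}X)$, which by Lemma 2.1 equals
$$\mathsf E\operatorname{tr}\dot T_\theta S^{-1}(I-R)=q_\theta(\varsigma+s_S(z))+O(n^{C\delta-1/2}).$$
Let $\mathcal Z$ be the supremum of $|f(z)-q_\theta(\varsigma+s_S(z))|$ over $z\in[0,C_0/2]+i\eta$. The preceding estimates and the mean value property give
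$$\mathsf E\mathcal Z^2\le n^{C\delta-1}.\tag{4.4}$$

Let $\mathcal G_\tau$ be the event that the numbers $\lambda_j=\sigma_j^\theta(\tau)^2$ satisfy both (2.3) and the conclusion of Lemma 4.1 for the population $S$. Its probability is $1-O(n^{-10})$. Define
$$\pi_{jl}=\frac{\sigma_l}{(\lambda_j-\lambda_l)^2+\eta^2},\qquad\pi_j=\sum_l\pi_{jl},\qquad\bar v_j=\sum_l\frac{\pi_{jl}}{\pi_j}v_l=\frac{\operatorname{Im}f(\lambda_j+i\eta)}{2\eta\pi_j}.$$
On $\mathcal G_\tau$, the zero eigenvalues contribute $O(\eta)$ to $\operatorname{Im}\hat m(\lambda_j+i\eta)$, while $\operatorname{Im}m_S(\lambda_j+i\eta)\ge\kappa\operatorname{Im}\omega_j\ge\kappa\eta^{2/3}$. Hence
$$\pi_j\ge\kappa N\operatorname{Im}\omega_j/\eta\ge\kappa N\eta^{-1/3}.$$
The first of these inequalities gives $|\bar v|^2\le C(V(\theta)^2+\eta^{-2}\mathcal Z^2)/N$. The second, with Jensen's inequality and $\pi_{jl}\le C(\sigma_j-\sigma_l)^{-2}$, gives
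$$|v-\bar v|^2\le\sum_{j,l}\frac{\pi_{jl}}{\pi_j}(v_j-v_l)^2\le C\eta^{1/3}\mathcal Q .$$
So, with $K=\eta^{-1/4}$, we have $\mathcal Q\ge K(|v|^2-2|\bar v|^2)$ on $\mathcal G_\tau$. By (4.2),
$$\frac d{d\tau}\big(e^{K\tau}|v|^2\big)\le Ke^{K\tau}\big(2|\bar v|^2I_{\mathcal G_\tau}+|v(0)|^2I_{\mathcal G_\tau^c}\big).$$
Integrate over $[0,\Delta]$ and take expectations, using (4.1) and (4.4). Since $e^{-K\Delta}$ is smaller than any power of $n$, we obtain $\mathsf E|v(\Delta)|^2\le C(V(\theta)^2+n^{-1/2})/N$. Integration in $\theta$ gives
$$\mathsf E|\sigma^{t_+}(\Delta)-\sigma^{t_-}(\Delta)|^2\le\frac CN\Big(\int V+n^{-1/4}\Big)^2.\tag{4.5}$$

Finally, place $\sigma^\theta(\Delta)$ on the diagonal of an $n\times N$ matrix, and add an independent copy of $(\Delta/N)^{1/2}X$. The resulting sample eigenvalues have law $\mathsf P_{T_\theta}$. Given $\sigma^{t_\pm}(\Delta)$, the two matrices for $\theta=t_\pm$ are Gaussian, with divergence
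$$\frac{\beta N}{2\Delta}|\sigma^{t_+}(\Delta)-\sigma^{t_-}(\Delta)|^2 .$$
Joint convexity of KL, the data processing inequality and (4.5) complete the proof. □

**5. Compensating eigenvalues.** The function $g_\infty$ is the increasing limit, as $y\downarrow0$, of the continuous functions $c\int t^2(|s-t|^2+y)^{-1}dH(t)$. So the sets $\{g_\infty>x\}$ are open. By compactness and (b), we also have the following, uniformly over all $S$ which share all but at most $\sqrt n$ eigenvalues with $T_n$:
$$g_\infty>x\text{ on a compact set}\ \Longrightarrow\ g_S>x\text{ on that set for large }n.\tag{5.1}$$

For the rest of the section we make the assumptions of Theorem 1.2(ii). Write $u=s-s_n=\xi+iy$. Let $\alpha$ be a small constant, and put
$$\Sigma=\{u:|u|\le2\alpha,\ |y|\ge\sqrt3|\xi|-|\xi|^{7/4}\}.$$
By (3.2),
$$g_{T_n}(s)\ge1+\varepsilon_n+\kappa|u|^{11/4}\qquad\text{if }|u|\le2\alpha,\ u\notin\Sigma.\tag{5.2}$$
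Let $\mathcal K_n$ be the closure of
$$\{s:\alpha\le|u|\le2\alpha,\ u\notin\Sigma\}\cup\{t\in J:|t-s_n|\ge\alpha/2\}.$$
These sets converge to a compact set on which $g_\infty>1$, by (5.2) and the strict convexity of $g_\infty$ on $J$. Each of its two components is a piece of an annulus crossed by a real segment. They therefore have bounded, simply connected neighborhoods $\Omega_\pm$, symmetric about the real axis, on whose closures $g_\infty>1$.

By (e) and (5.1), there is an $\varepsilon_*\in(0,1)$ such that, for all $S$ as above,
$$\{g_S\le1+\varepsilon_*\}\text{ is at distance at least }\kappa\text{ from }\Omega_\pm\text{ and from the eigenvalues of }T_n.\tag{5.3}$$
Put $w=\min(\varepsilon_n,\varepsilon_*)^{1/2}$, so that $w^2\asymp\varepsilon_n$, and let $O=\{g_{T_n}\le1+w^2/2\}$. By (3.2) and (5.2),
$$s\in O,\ |u|\le2\alpha\ \Longrightarrow\ u\in\Sigma\ \text{ and }\ |y|\ge|u|/2\ge\kappa w.\tag{5.4}$$

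We need a standard quantitative form of Runge's theorem.

LEMMA 5.1. *Let $\Omega$ be a bounded, simply connected domain symmetric about the real axis. Let $\mathcal K\subset\Omega$ be compact, $I\subset\Omega$ an open real interval, and $\kappa_0>0$. For each $d\ge2$ there are $x_1,\dots,x_d\in I$ and continuous functions $\varphi_k$ on $\mathcal K$ such that, for $\zeta\in\mathcal K$ and $\operatorname{dist}(s,\Omega)\ge\kappa_0$,*
$$\sum_k|\varphi_k(\zeta)|\le e^{Cd},\qquad\Big|\frac1{\zeta-s}-\sum_k\frac{\varphi_k(\zeta)}{x_k-s}\Big|\le Ce^{-\kappa d}.$$

PROOF. Map $\Omega$ conformally onto the unit disk, sending the midpoint of $I$ to $0$ and real points to real points. The image of $\mathcal K$ lies in a centered disk of radius $r<1$. Choose $r'<(1-r)/4$ so that $[-r',r']$ lies in the image of $I$.

In the new variable, $\zeta\mapsto1/(\zeta-s)$ is analytic and bounded by $1/\kappa_0$. Interpolate it at $d$ equally spaced points of $[-r',r']$, and let the $\varphi_k$ be the Lagrange polynomials. They are bounded by $(d/r')^{d-1}/((k-1)!(d-k)!)\le e^{Cd}$. Hermite's remainder formula bounds the error by $C((r+r')/(1-r'))^d$. □

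LEMMA 5.2. *There are $O(\log n)$ points $x_k$, in a fixed compact subset of $(\Omega_+\cup\Omega_-)\cap(\rho,1/\rho)\setminus\bar J$, and real piecewise continuous functions $b_k$ on $\bar J$ with $\sum_k|b_k|\le n^{\gamma/10}$, such that*
$$Q_t(s)=\frac1{t-s}+\sum_k\frac{b_k(t)}{x_k-s}$$
*satisfies, for $t\in\bar J$ and $s\in O$,*
$$|Q_t(s)|\le\frac{C\,I_{[|u|\le2\alpha]}}{M^{4/3}\big(1+M^{4/3}(t-s_n)^2\big)|u|^3}+Cn^{-\kappa}.\tag{5.5}$$
*Here $M=\mu\log n$ for a constant $\mu>0$.*

PROOF. The Mittag-Leffler function $E(\zeta)=\sum_{j\ge0}\zeta^j/\Gamma(1+4j/3)$ satisfies
$$|E(\zeta)|\le C(1+\exp\operatorname{Re}\zeta^{3/4}),\qquad|\arg\zeta|\le\pi$$
[Podlubny (1999), Theorems 1.5 and 1.6]. Define the entire function
$$\mathcal E(u)=\frac{E(M^{4/3}u^2)-1}{M^{4/3}u^2}\,e^{Mu^2}.$$
As a series in $u^2$ it has positive coefficients. Hence $\mathcal E(u)\ge\kappa(1+M^{4/3}u^2)$ for real $u$, and $|\mathcal E(u)|\le\mathcal E(2\alpha)\le Ce^M$ for $|u|\le2\alpha$.

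On $\Sigma$ we have $|\arg u^2|\ge2\pi/3-C|u|^{3/4}$. So $\operatorname{Re}(u^2)^{3/4}\le C|u|^{9/4}$ and $\operatorname{Re}u^2\le-|u|^2/3$. For small $\alpha$ this gives
$$|\mathcal E(u)|\le CM^{-4/3}|u|^{-2}e^{-M|u|^2/4},\qquad u\in\Sigma.\tag{5.6}$$

Apply Lemma 5.1 in each of $\Omega_\pm$. Use fixed compact sets which together contain $\mathcal K_n$ for all large $n$, and intervals lying just outside $\bar J$. By (5.3) the lemma applies to every $s\in O$. Choose $d=O(M)$ so that its error is at most $Ce^{-2M}$.

If $|t-s_n|\ge\alpha/2$, take $b_k(t)=-\varphi_k(t)$ for the points on the side of $t$, and $b_k(t)=0$ for the others. Then $|Q_t|\le Ce^{-2M}$ on $O$.

If $|t-s_n|<\alpha/2$, put
$$Q^0(s)=\frac{\mathcal E(s-s_n)}{\mathcal E(t-s_n)\,(t-s)}.$$
Let $0\le\psi\le1$ be a fixed smooth function of $|u|$, equal to $1$ for $|u|\le\alpha$ and to $0$ for $|u|\ge2\alpha$. By (5.4) and (5.6), $|\psi Q^0|$ is bounded on $O$ by the first term of (5.5). The function $\psi Q^0-1/(t-s)$ is smooth and vanishes at infinity. So the Cauchy–Pompeiu formula gives
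$$\psi(s)Q^0(s)=\frac1{t-s}-\frac1\pi\iint_{\alpha\le|\zeta-s_n|\le2\alpha}\frac{Q^0(\zeta)\,\bar\partial\psi(\zeta)}{\zeta-s}\,d^2\zeta .$$
By (5.6), the part of the integral over $s_n+\Sigma$ is $O(e^{-M\alpha^2/4})$, uniformly in $s$. In the remaining part $\zeta\in\mathcal K_n$, and the numerator is $O(e^M)$. There we replace $1/(\zeta-s)$ by its approximation from Lemma 5.1, at a cost $O(e^{-M})$. This defines coefficients $b_k(t)$ for which (5.5) holds.

In both cases $\sum|b_k|\le Ce^{CM}$, which is at most $n^{\gamma/10}$ if $\mu$ is small. Finally, replacing the $b_k$ by their real parts replaces $Q_t(s)$ by $\frac12(Q_t(s)+\overline{Q_t(\bar s)})$. This preserves (5.5). □

**6. Proof of Theorem 1.2(ii) and (iii).** We begin with (iii). Let one eigenvalue of $T_\theta$ equal $\theta$, and keep the others as in $T_n$. Since $\lim\varepsilon_n>0$, we have $g_\infty>1$ on $\bar J$. By (e) and (5.1), if $\Delta$ is a small constant, then $O_\theta$ is at distance at least $\kappa$ from the eigenvalues of $T_\theta$. On $O_\theta$,
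$$\operatorname{Im}q_\theta(s)/\operatorname{Im}s=|\theta-s|^{-2}\le C .$$
So Lemma 4.2 applies with $V$ constant, and (iii) follows.

For (ii), let $\ell=\lceil n^{\gamma/2}\rceil$. Form $T_\theta$ by replacing a fixed set of eigenvalues of $T_n$ with the following: one eigenvalue equal to $\theta$ and, for each $k$, $\ell$ eigenvalues equal to
$$x_k+\frac1\ell\int_{t_-}^\theta b_k(t)\,dt .$$
At most $n^\gamma$ eigenvalues are changed, and $\sum\dot t_k^2\le1+n^{\gamma/5}/\ell\le2$. The compensating eigenvalues move by $O(n^{-2\gamma/5})$, so they stay outside $\bar J$. Hence $T_n'=T_{t_-}$ and $T_n''=T_{t_+}$ satisfy (b)–(e), and their counts differ by one. By (5.3),
$$q_\theta=Q_\theta+O(n^{-3\gamma/10})\quad\text{on }O.\tag{6.1}$$

Take $\Delta=\rho w^2/32$, so that $O_\theta=\{g_{T_\theta}<1+w^2/4\}$. By (5.3), the discarded eigenvalues contribute $O(n^{\gamma-1})$ to $g_{T_n}$ on $O_\theta$. Thus $O_\theta\subset O$. By (5.3) and (5.4), this set is at distance at least $\kappa w\ge\log^{-2}n$ from the eigenvalues of $T_\theta$. To apply Lemma 4.2, it remains to find $V$.

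Fix $\theta$ and $\varsigma$. Let $S=T_\theta-\varsigma$ and $u_j=\omega_j-s_n$, and let $\sum'$ denote summation over those $j$ with $|u_j|\le2\alpha$. We claim that, on $\mathcal G$,
$$\frac1N{\sum}'|u_j|^{-8}\le Cw^{-4}.\tag{6.2}$$
For points $s_1,s_2$ within $2\alpha$ of $s_n$ and at distance at least $\kappa w$ from the real axis,
$$h_S(s_1-\varsigma,s_2-\varsigma)=h_{T_n}(s_1,s_2)+O(\Delta+n^{\gamma-1}w^{-2})=h_{T_n}(s_1,s_2)+O(w^2).\tag{6.3}$$
Let $C_1$ be a large constant. If $C_1w>\alpha$, then $w$ is bounded below, and (6.2) follows from $|u_j|\ge\kappa w$. Otherwise put
$$s_*=s_n+iC_1w,\qquad z_*=z_S(s_*-\varsigma).$$
By (3.2) and (6.3), $1-g_S(s_*-\varsigma)\ge w^2$, so $\operatorname{Im}z_*\ge w^3\ge\eta$. Since $m_S(z_*)=-1/(s_*-\varsigma)$, on $\mathcal G$ we have $\operatorname{Im}\hat m(z_*)\le Cw$. Also, by (2.1), (3.1), (6.3) and $|u_j|\ge\kappa w$,
$$|\lambda_j-z_*|\le\eta+|z_S(\omega_j-\varsigma)-z_S(s_*-\varsigma)|\le C|u_j|^3 .$$
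Therefore
$$\frac1N{\sum}'|u_j|^{-6}\le\frac CN\sum_j|\lambda_j-z_*|^{-2}\le C\,\frac{\operatorname{Im}\hat m(z_*)}{\operatorname{Im}z_*}\le Cw^{-2}.$$
One more use of $|u_j|\ge\kappa w$ gives (6.2).

We have $\operatorname{Im}\omega_j\ge|u_j|/2$ for the terms of $\sum'$, and $\operatorname{Im}\omega_j\ge n^{-\delta}$ for all $j$. The exponents in (5.5) and (6.1) do not depend on $\delta$, so we may choose $\delta$ smaller than both. By (5.5), (6.1) and (6.2), we can then take
$$V(\theta)=\frac C{M^{4/3}w^2\big(1+M^{4/3}(\theta-s_n)^2\big)}+Cn^{-\kappa}.$$
Its integral is at most $CM^{-2}w^{-2}$. Lemma 4.2 now gives
$$\mathrm{KL}(\mathsf P_{T_n'}\,\|\,\mathsf P_{T_n''})\le\frac C{w^2}\cdot\frac1{M^4w^4}\le\frac C{\varepsilon_n^3\log^4n},$$
which is (ii). □
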